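\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\e}{\varepsilon}
\newcommand{\emax}{\varepsilon_{\rm max}}
\newcommand{\etil}{\tilde\varepsilon_{\rm max}}
\newcommand{\lm}{\lambda_{\rm m}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\medskip{\it #1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\Large\bf Convexity of a Quadratic Image by Shrinking the Ball}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We give a short elementary proof of Dymarsky's theorem on the radius below which the image of a ball under a quadratic map is strongly convex and smooth. The homological argument of the original proof is replaced by the intermediate value theorem, applied to the radius. We also prove that the bound is optimal, after a necessary correction to the wording of that claim.

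\section{Introduction and Main Result}

\subsection{Convex Images of Small Balls}

A nonlinear map seldom preserves convexity, but near a regular point it does so for small balls. Polyak \cite{Polyak} proved this for radii below $\nu/2L$, where $\nu$ is the least singular value of the Jacobian at the center and $L$ is the Lipschitz constant of the Jacobian. The ball $B_\e=\{x:|x|\le\e\}$ and its image then have two properties.
\begin{enumerate}
\item The image $f(B_\e)$ is strictly convex: it is convex and meets each of its supporting hyperplanes at a single point.
\item Interior points of $B_\e$ go to interior points of $f(B_\e)$.
\end{enumerate}
We call a convex image {\it smooth and strongly convex} if its boundary is a real-analytic hypersurface with definite second fundamental form.

\subsection{The Sharp Radius for Quadratic Maps}

Let $\K$ be $\R$ or $\C$, and let $f:\K^n\to\R^m$ be given by
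\begin{equation}\label{QM}
f_i(x)=x^*A_ix-v_i^*x-x^*v_i\ ,\qquad A_i=A_i^*\ .
\end{equation}
For $c\in\R^m$ we write $c\cdot A=\sum c_iA_i$ and $c\cdot v=\sum c_iv_i$, and we identify numbers with scalar matrices. The matrix
\[
M_c=c\cdot A-\lm(c)\ ,\qquad \lm(c)=\min\{\lambda_{\min}(c\cdot A),0\}\ ,
\]
is positive semidefinite, and it is continuous and positively homogeneous in $c$. Dymarsky \cite{D} replaced Polyak's radius by
\begin{equation}\label{MR}
\emax=\lim_{\delta\to0^+}\ \min_{|c|=1}\left|(M_c+\delta)^{-1}c\cdot v\right|\ \in[0,\infty]\ .
\end{equation}
The limit exists by monotonicity. We say that a property holds {\it stably} if it holds, with the same $\e$, for all $(A,v)$ in a neighborhood of the given data. Throughout, $0<\e<\infty$. The main result of \cite{D} is the following.

\head{Proposition 1.}
\begin{itemize}
\item[(a)] If $\e\le\emax$, properties 1 and 2 hold.
\item[(b)] If $\e<\emax$, they hold stably, and $f(B_\e)$ is smooth and strongly convex.
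\item[(c)] If $\e>\emax$ and $m\ge2$, properties 1 and 2 do not both hold stably.
\end{itemize}

Reference \cite{D} also introduces a radius $\etil\ge\emax$, obtained by restricting the minimum in \eqref{MR} to the compact set $\mathcal C=\{c:|c|=1,\ \lambda_{\min}(c\cdot A)\le0\}$, and proves strict convexity up to that radius. Our argument gives this too, together with a converse.

\head{Proposition 2.} The image $f(B_\e)$ is strictly convex for $\e\le\etil$, and stably so for $\e<\etil$. For $\e>\etil$ and $m\ge2$ ($m\ge3$ in the complex case) it is not stably convex.

\step{Comment.} In \cite{D} the optimality of $\emax$ is worded in terms of stable convexity alone, with no restriction on $m$. Read literally, that is false. Proposition 1(c) and Proposition 2 give its two correct forms: $\emax$ is the threshold for properties 1 and 2 together, and $\etil$ is the threshold for convexity. Section \ref{limits} contains a counterexample to the literal reading and shows that the restrictions on $m$ are needed.

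\medskip
The proof in \cite{D} follows the approach of \cite{Gutkin,Sheriff} to the joint numerical range. It starts with the image of a sphere, orders the roots of the equation for the Lagrange multiplier, and shows that the boundary of the convex hull is an embedded sphere. It then excludes holes by a retraction and homology, treating $n>m$ and $n=m$ separately. The later papers \cite{D2,DGVP} rely on that result. The general theory of \cite{CDRS} derives hidden convexity from uniqueness of optimizers through a lemma of Brouwer type. Extensions of Polyak's own method, such as \cite{Ivanov}, assume that $f$ is a covering (metrically regular) map, which need not be so here. For instance, $x_1^2-x_2^2-2x_1-2x_2$ has a critical point, although $\emax=\infty$.

Our observation is that the hypothesis $\e\le\emax$ passes to all smaller balls. A point of the convex hull of the image becomes a boundary point of the hull when the ball is shrunk by the right amount, so only boundary points need to be examined. Part (a) then follows from the separation theorem and the intermediate value theorem. For part (b), one use of the inverse function theorem gives smoothness and curvature together. The separate theorem of \cite{D} on images of spheres is neither used nor reproved.

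\section{Shrinking the Ball}

For $c\ne0$ let the {\it contact set} $F_c(r)$ consist of the points $y\in f(B_r)$ at which $c\cdot y$ is minimal.

\head{Lemma 1.} Let $f:B_\e\to\R^m$ be any continuous map. If $F_c(r)$ is convex for all $c\ne0$ and $0<r\le\e$, then $f(B_\e)$ is convex.

\head{Proof of Lemma 1.} Take a point $y\ne f(0)$ of the convex hull $\Conv f(B_\e)$ and put
\[
s(r)=\max_{|c|=1}\ \min_{|u|\le1}\ c\cdot\big(f(ru)-y\big)\ ,\qquad 0\le r\le\e\ .
\]
This function is continuous because $f$ is uniformly continuous. By the separation theorem, $s(r)\le0$ exactly when $y$ lies in the compact set $\Conv f(B_r)$. Thus $s(0)>0\ge s(\e)$, and $s(r)=0$ for some $r\in(0,\e]$.

For this $r$ the point $y$ is a convex combination, with positive weights, of points $y_j\in f(B_r)$. For the maximizing $c$ we have $\min_{B_r}c\cdot f=c\cdot y$, which forces every $y_j$ into $F_c(r)$. Hence $y\in F_c(r)\subset f(B_\e)$. \done

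\step{Comment.} Passing to the first moment at which a growing convex set reaches a point is a classical device of time-optimal control \cite{HL}. Here the radius plays the role of time.

\section{Convexity and Smoothness of the Image}

\subsection{Strict Convexity}\label{strict}

We first remove the limit from \eqref{MR}; compare the pseudo-inverse formula for a related quantity in \cite[Section 4]{D2}.

\head{Lemma 2.} With the convention $\min\emptyset=\infty$,
\begin{equation}\label{key}
\emax=\min\{|x|:\ M_c\,x=c\cdot v\ \text{ for some } c\ne0\}\ .
\end{equation}
The same formula with $c\in\mathcal C$ gives $\etil$.

\head{Proof of Lemma 2.} By homogeneity we may take $|c|=1$. If $M_cx=c\cdot v$, then
\[
|(M_c+\delta)^{-1}c\cdot v|=|(M_c+\delta)^{-1}M_cx|\le|x|\ ,
\]
so $\emax\le|x|$. Conversely, let $c_\delta$ attain the minimum in \eqref{MR} and put $x_\delta=(M_{c_\delta}+\delta)^{-1}c_\delta\cdot v$. If $\emax<\infty$, the pairs $(c_\delta,x_\delta)$ have a limit point as $\delta\to0$, and it satisfies $M_cx=c\cdot v$ and $|x|=\emax$. The argument for $\mathcal C$ is identical. \done

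\head{Proof of Proposition 1(a).} Fix $c\ne0$ and $0<r\le\e$. We use the standard convex reformulation of the trust region problem \cite{FJ,HK},
\begin{equation}\label{q}
q(x)=c\cdot f(x)+\lm(c)\,(r^2-|x|^2)\ ,\qquad \nabla q(x)=2(M_cx-c\cdot v)\ .
\end{equation}
The function $q$ is convex, and $q\le c\cdot f$ on $B_r$ with equality on the sphere $|x|=r$. By \eqref{key} it has no critical point with $|x|<r$. Its minimizers on $B_r$ therefore form a convex subset of the sphere, that is, a single point $x_0$. For every other $x\in B_r$,
\[
c\cdot f(x)\ge q(x)>q(x_0)=c\cdot f(x_0)\ .
\]
So $c\cdot f$ has exactly one minimizer on $B_r$, and it lies on the sphere.

Every contact set is thus a point, and Lemma 1 gives property 1. If $x\in B_\e$ is mapped to the boundary of the convex set $f(B_\e)$, then $x$ minimizes $c\cdot f$ on $B_\e$ for some $c\neq0$, so $|x|=\e$. This is property 2. \done

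\medskip
The same argument proves the strict convexity in Proposition 2. For $\e\le\etil$ the uniqueness proof applies to every $c\in\mathcal C$. For the other unit vectors $c$ the function $c\cdot f$ is strictly convex, so its minimizer on $B_r$ is again unique.

\subsection{Strong Convexity and Stability}

\head{Proof of Proposition 1(b).} By \eqref{key}, the inequality $\e<\emax$ says that $|M_cx-c\cdot v|>0$ on the compact set $|c|=1$, $|x|\le\e$. This condition is open in $(A,v)$, which gives stability.

For the rest we may assume $\K=\R$, since regarding $\C^n$ as $\R^{2n}$ changes neither lengths nor smallest eigenvalues. We have
\[
f(B_\e)=\{y:\phi(y)\le\e^2\}\ ,\qquad \phi(y)=\min\{|x|^2:f(x)=y\}\ .
\]
It suffices to show that near each boundary point $y_0$ the function $\phi$ is analytic, with nonzero gradient and positive definite Hessian.

By section \ref{strict}, $y_0=f(x_0)$, where $|x_0|=\e$ and $x_0$ minimizes \eqref{q} on $B_\e$ for $r=\e$ and some $c=c_0\neq0$. The Lagrange condition is $(M_{c_0}+t)x_0=c_0\cdot v$ with $t\ge0$, and \eqref{key} excludes $t=0$. After dividing $c_0$ by $t-\lm(c_0)>0$ we get
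\begin{equation}\label{norm}
(1+c_0\cdot A)\,x_0=c_0\cdot v\ ,\qquad 1+c_0\cdot A\succ0\ .
\end{equation}

\step{The Jacobian of $f$ at $x_0$ has rank $m$.} Here we move along a line of multipliers, an idea taken from \cite[Lemma 1]{D}. If the rank is smaller, then $(b\cdot A)x_0=b\cdot v$ for some $b\ne0$. If $b\cdot A\succeq0$, this reads $M_bx_0=b\cdot v$. Otherwise there is a point $c=c_0+\tau b$, $\tau>0$, with $\lambda_{\min}(c\cdot A)=-1$. Then $c\ne0$ and $M_cx_0=(1+c\cdot A)x_0=c\cdot v$. Both cases contradict \eqref{key}.

\step{Derivatives of $\phi$.} For $c$ near $c_0$ the matrix $H=1+c\cdot A$ is positive definite, so $x(c)=H^{-1}c\cdot v$ minimizes $|x|^2+c\cdot f(x)$ over $\R^n$. In particular it is the shortest pre-image of $y(c)=f(x(c))$, that is, $\phi(y(c))=|x(c)|^2$. By \eqref{norm}, $x(c_0)=x_0$.

Let $J$ be the Jacobian of $f$ at $x(c)$. The stationarity condition $2x+J^Tc=0$ and its differential $2H\,dx+J^Tdc=0$ give
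\[
d|x|^2=-c\cdot dy\ ,\qquad dy=J\,dx=-\tfrac12\,JH^{-1}J^T\,dc\ .
\]
Since $J$ has rank $m$, the matrix $JH^{-1}J^T$ is positive definite. Hence $c\mapsto y(c)$ has an analytic inverse near $y_0$. There $\phi$ is analytic and
\[
\nabla\phi=-c\ne0\ ,\qquad \nabla^2\phi=2\,(JH^{-1}J^T)^{-1}\succ0\ ,
\]
as required. \done

\medskip
Stability in Proposition 2 follows in the same way as above, because $\e<\etil$ says that $|M_cx-c\cdot v|+\lambda_{\min}(M_c)>0$ for $|c|=1$, $|x|\le\e$.

\section{Optimality of the Radius}

\subsection{Loss of Convexity Beyond the Bound}

\head{End of the proof of Proposition 2.} Let $\e>\etil$ and $m\ge2$. Lemma 2 provides $c\in\mathcal C$ and $x_0$ with $M_cx_0=c\cdot v$ and $|x_0|<\e$. The matrix $M_c$ has a unit null vector $u$. Removing the component of $x_0$ along $u$, we may assume $u^*x_0=0$.

Put $P=1-uu^*$ and choose a real-linear map $T:\K\to c^\perp\subset\R^m$ of rank $k=\min\{\dim_\R\K,\,m-1\}$. For $\delta>0$ the map
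\[
f^\delta(x)=f(x)+\delta\,\big(|P(x-x_0)|^2-|x|^2-|x_0|^2\big)\,c+\delta\,T(u^*x)
\]
is again of the form \eqref{QM}. (A variation like the last term is suggested in \cite[Corollary 2]{D}.) Completing the square gives
\begin{equation}\label{square}
c\cdot f^\delta(x)=(x-x_0)^*(M_c+\delta P)(x-x_0)+(\lm(c)-\delta)\,|x|^2+{\rm const}\ .
\end{equation}
The first term is minimal exactly on $x_0+\K u$. On $B_\e$ the second is minimal exactly where $|x|=\e$. So the minimizers are the points $x_0+\zeta u$ with $|\zeta|^2=\e^2-|x_0|^2$. At these points
\[
f^\delta(x_0+\zeta u)={\rm const}+(S+\delta T)\zeta\ ,
\]
where $S\zeta$ is the derivative of $f$ at $x_0$ in the direction $\zeta u$.

Some $k\times k$ minor of $S+\delta T$ is a polynomial of degree exactly $k$ in $\delta$. Hence $S+\delta T$ has rank at least $k\ge1$ for all small $\delta>0$. The contact set then has more than one point, and $f^\delta(B_\e)$ is not strictly convex. If $\K=\R$, the contact set is a pair of points. If $\K=\C$ and $m\ge3$, it is a nondegenerate ellipse without its interior. In these two cases $f^\delta(B_\e)$ is not convex. \done

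\head{Proof of Proposition 1(c).} By \eqref{key}, $M_cx_0=c\cdot v$ for some $|c|=1$ and $|x_0|<\e$. If $c\in\mathcal C$, then $\e>\etil$, and we have just seen that property 1 does not hold stably. Otherwise $M_c=c\cdot A\succ0$, and the interior point $x_0$ minimizes $c\cdot f$. Its image is then a boundary point, so property 2 fails. \done

\subsection{Why the Qualifications Are Needed}\label{limits}

\step{Stable convexity can persist beyond $\emax$.} For $f(x)=(|x|^2-2x_1,\,-2x_2)$ on $\R^2$, the equation $M_cx=c\cdot v$ reads $\max\{c_1,0\}\,x=c$. Lemma 2 gives $\emax=1$ and $\etil=\infty$. By Proposition 2, $f(B_\e)$ is stably convex for every $\e$.

\step{The case $m=1$.} The image is always a segment. For $f(x)=|x_1|^2-|x_2|^2$ we have $\emax=0$. Yet properties 1 and 2 hold stably at every radius, since an indefinite quadratic function has no local extremum.

\step{The complex case $m=2$.} The image is always convex. Indeed, the minimizers of $c\cdot f$ on $B_r$ form a convex set if $\lm(c)=0$, and a single point if $M_cx=c\cdot v$ has no solution with $|x|<r$. In the remaining case, \eqref{square} with $\delta=0$ shows that they form a sphere in a complex affine space $x_0+\ker M_c$ of positive dimension. In every case $F_c(r)$ is a connected subset of a line, so Lemma 1 applies.

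\end{document}
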